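# Which Price Gets Locked In? Deterministic Selection by Q-Learning Firms with Bounded Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning firms that start from an all-zero table and experiment until a deadline can lock in any profitable price with positive probability. We ask which price they actually lock in. When the temperature is low and the learning rate is small relative to it, the answer is deterministic. In almost every game with positive profits, one price profile is locked in with probability tending to one. It is determined by an explicit differential equation, does not depend on the discount factors, and need not be a Nash equilibrium. Under strategic complementarity and a grid that starts at the Nash price, it is supracompetitive by a margin that survives refinement of the grid. In a Bertrand market with many firms $n$, reservation value $v$ and a fine, nearly even grid on $(0,\bar p]$, the selected price is asymptotic to $\min\{v,\ \bar p/(n\log n)\}$. For any number of firms, adding enough prices that no consumer would pay makes the firms lock in the monopoly price.

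## 1. Introduction

Pricing algorithms can settle on high prices without ever learning to punish. Chica, Guo and Lerman (2025), henceforth CGL, prove this for firms that condition on the previous price profile, start from a zero Q-table, use softmax exploration until a deadline and act greedily afterwards. They bound the probability of lock-in from below at every common price with positive profits, and conclude that the exploration path selects the outcome. With $n$ firms and $k$ prices their bounds are at most $k^{-2n}$, so nearly all of the probability is unaccounted for. This raises three questions:

1. Is there a price at which lock-in is likely, and not merely possible?
2. If so, how far above the competitive price is it?
3. Which design choices move it?

We answer these questions for the same algorithm at a low constant temperature $\beta$. The outcome depends on the ratio of the learning rate $\alpha$ to $\beta$.

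When $\alpha/\beta$ is small, the prices run a race. A price is reinforced only when charged, and is charged more often once reinforced, so some price eventually escapes from the others. The race is decided while all Q-values are still of order $\beta$, before continuation values matter. Theorem 1 shows that the winners are locked in forever with probability close to one. Theorem 2 shows that the winner is generically unique.

We then locate the winner. It is never strictly dominated, so in a prisoner's dilemma the firms compete, although the bound of CGL is larger at the collusive price. With many prices the outcome is supracompetitive (Proposition 3 and Theorem 3). It also depends on prices at which nothing is sold, and enough of these produce the monopoly price (Proposition 4).

When $\alpha/\beta$ is large, play instead follows a uniformly random map of price profiles, and lock-in at a constant profile is rare (Proposition 2).

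### Related Literature

The closest work is CGL, who leave the distribution over absorbing profiles open. That limited exploration and asynchronous updating can raise prices is known from Asker et al. (2022) and Abada and Lambin (2023). Lambin (2024) obtains high prices in an approximate model of uniform exploration followed by greedy play. Bertrand et al. (2025) prove cooperation for an optimistic shared table in the prisoner's dilemma. Askenazi-Golan et al. (2024) prove local convergence near strict equilibria.

A second line of work selects outcomes by stochastic stability, with experimentation continuing forever. Dolgopolov (2024) treats the memoryless prisoner's dilemma. Xu and Zhao (2026) obtain the Nash price in memoryless Bertrand-style duopolies. Liu et al. (2026) show that one period of memory can give cooperation a positive limiting frequency. Under fast-decaying exploration, they find that cooperation and defection each persist with positive probability. To our knowledge, no earlier result identifies the profile that independent one-memory learners lock in from the zero table, for general games with any number of firms and prices.

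Several of our tools have precedents. Mean dynamics that weight each update by the frequency of its action appear in Kaisers and Tuyls (2010), Banchio and Mantegazza (2022) and Goll et al. (2025). Our race is a low-temperature rescaling of the memoryless model of Goll et al., who observe long metastable phases in the prisoner's dilemma. The substitution $x=e^{-q}$ below is a deterministic counterpart of Rubin's construction for reinforced urns (Davis, 1990). The first step in the proof of Theorem 1 is the usual finite-horizon approximation (Benaïm, 1999). Volume arguments have been used to exclude mixed limits of other learning dynamics, for example by Vlatakis-Gkaragkounis et al. (2020). For a different, regression-based algorithm, Baek et al. (2026) show that the location of exploratory prices affects long-run prices.

### Structure of the Rest of the Paper

Section 2 gives the model. Section 3 states the selection results, and Section 4 locates the selected price. Section 5 turns to policy and to prices that never sell. Section 6 concludes. All proofs are in Appendix A.

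## 2. A Model of Q-Learning with Bounded Experimentation

**Prices and profits:** There are $n\ge2$ firms and a set $\mathcal A$ of $k\geq 2$ prices. Firm $i$ earns $\pi^i(\boldsymbol p)\in[0,\bar\pi]$ at the profile $\boldsymbol p\in\mathcal A^n$ and has discount factor $\delta_i\in[0,1)$. We write $\pi^i(a,\sigma^{-i})$ for its expected profit at price $a$ when the rivals' prices have law $\sigma^{-i}$. A game is *positive* if its smallest profit $\underline\pi$ is positive.

**States:** The state at time $t\ge1$ is $\boldsymbol s_t=\boldsymbol p_{t-1}$, where $\boldsymbol p_0$ is arbitrary. There are $M=k^n$ states.

**Algorithm 1 (CGL, with a zero table and constant temperature).** Fix a deadline $T$, a temperature $\beta>0$ and deterministic learning rates $\alpha_t\in(0,1)$. Set $Q^i_1\equiv0$. At each time $t\ge1$:

(a) If $t<T$, firm $i$ charges $a$ with probability proportional to $\exp(Q^i_t(\boldsymbol s_t,a)/\beta)$. If $t\ge T$, it chooses uniformly among the maximizers of $Q^i_t(\boldsymbol s_t,\cdot)$. Firms draw independently.

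(b) Firm $i$ changes only the entry it used:
$$Q^i_{t+1}(\boldsymbol s_t,p^i_t)=(1-\alpha_t)Q^i_t(\boldsymbol s_t,p_t^i)+\alpha_t\Big[\pi^i(\boldsymbol p_t)+\delta_i\max_aQ^i_t(\boldsymbol p_t,a)\Big].$$

**Additional notation:** Let $A_T=\sum_{t<T}\alpha_t$ and $K=\bar\pi/(1-\max_i\delta_i)$. By induction, all entries and all bracketed targets lie in $[0,K]$. An update therefore moves an entry by at most $K\alpha_t$.

## 3. Price Selection under Q-Learning

### 3.1 The Race between Prices

For a vector of scores $z=(z^i_a)\in\mathbb R^{nk}$, put
$$Z^i=\sum_ae^{z^i_a},\qquad \sigma^i_a=\frac{e^{z^i_a}}{Z^i},\qquad \sigma(\boldsymbol p|z)=\prod_i\sigma^i_{p^i},\qquad f^i_a(z)=\sigma^i_a\,\pi^i(a,\sigma^{-i}).$$
The field $f$ is smooth, nonnegative, bounded and globally Lipschitz. The *race* is the solution of
$$q'(u)=f(q(u)),\qquad q(0)=0.\tag{1}$$
Its coordinates are nondecreasing. The set of *winners* of firm $i$ is $W^i=\{a: q^i_a(u)\to\infty\}$, and $W=\prod_iW^i$. These sets depend only on the one-stage profits.

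Differentiating $e^{-q^i_a}$ gives
$$e^{-q^i_a(u)}-e^{-q^i_a(\infty)}=\int_u^\infty\frac{\pi^i(a,\sigma^{-i})}{Z^i}\,du'.\tag{2}$$

**Assumption 1.** The set $W$ is nonempty, and $\pi_0:=\min_i\min_{\boldsymbol p\in W}\pi^i(\boldsymbol p)>0$.

Every positive game satisfies this assumption, because $\sum_af^i_a\ge\underline\pi$.

**Proposition 1 (Winners are best responses).** *Under Assumption 1, $W^i$ is the set of best responses to the belief proportional to $\int_0^\infty\sigma^{-i}\,du/Z^i$. In particular, no winner is strictly dominated.*

The weight $1/Z^i$ tends to zero. A firm thus responds to what its rivals charged while it was still undecided, which can differ from what they charge in the end.

In a symmetric game all firms have the same scores, and we drop the index $i$. With $x_a=e^{-q_a}$ and the clock $d\tau=du/Z$, the race becomes
$$\frac{dx_a}{d\tau}=-\pi(a,\sigma),\qquad x_a(0)=1,\qquad \sigma_a=\frac{1}{x_aZ},\qquad 0\le\tau<\tau^*:=\int_0^\infty \frac{du}{Z}.\tag{3}$$
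Each price has a unit distance to cover, its speed is its expected profit, and the winners arrive first. If $\tau^*<\infty$, then $Z\to\infty$, so a winner exists.

### 3.2 Slow Learners

**Theorem 1 (Lock-in at the winners).** *Suppose that Assumption 1 holds. For every $\varepsilon>0$ there are $\eta>0$ and $L<\infty$, depending only on $\varepsilon$, the profits and the discount factors, such that the conditions*

*(i) $\beta\le\eta$,*

*(ii) $\eta\beta\ge\alpha_1\ge\alpha_2\ge\dots\ge\alpha_{T-1}$,*

*(iii) $L\beta\le A_T\le e^{\pi_0/(4\beta)}$*

*imply, for every $\boldsymbol p_0$,*
$$\mathbb P(\boldsymbol p_t\in W\text{ for all }t\ge T)\ge1-\varepsilon.$$

Condition (iii) allows experimentation to last anywhere from the length of the race to a time exponential in $1/\beta$. For example, $\alpha_t\equiv\beta^2$ and $T=\lceil\beta^{-2}\rceil$ satisfy (i)–(iii) for all small $\beta$.

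The mechanism differs from the path used by CGL, on which nobody ever undercuts. Here every price is tried many times, and undercutting is rewarded whenever it pays. It loses because the leading price is updated more often.

**Theorem 2 (Generic uniqueness).** *The set $W$ is a single profile*

*(a) for Lebesgue-almost every positive game, for all $n$ and $k$;*

*(b) for Lebesgue-almost every positive symmetric duopoly, for all $k$.*

Theorems 1 and 2 answer question 1. They also settle, for slow learners, a comparison that CGL leave undecided. Take a positive game with two prices, in which the competitive price $p^*$ strictly dominates the collusive price $p^C$. The lower bound of CGL is larger at $p^C$, and they caution that this need not order the probabilities. The order is in fact reversed: by Proposition 1 and Theorem 1, lock-in at $p^*$ has probability tending to one.

### 3.3 Fast Learners

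The next result shows that a small ratio $\alpha/\beta$ is essential.

**Proposition 2 (Random maps).** *Consider a positive game and $\alpha_t\equiv\alpha$. Let $F$ be a uniformly random map of $\mathcal A^n$ into itself. The total variation distance between the laws of $(\boldsymbol p_t)_{t\ge0}$ and $(F^t(\boldsymbol p_0))_{t\ge0}$ is at most*
$$nk\left[\frac{M}{e^{\alpha\underline\pi/(2\beta)}-1}+Te^{-\underline\pi/(2\beta)}\right].$$

When this bound is small, profits play almost no role. The orbit of $F$ is eventually constant with probability $M^{-1}\sum_{j=0}^{M-1}\prod_{l=1}^j(1-l/M)$. This is a classical birthday sum of order $M^{-1/2}$. With many states, fast learners therefore usually end in a price cycle.

## 4. The Selected Price

We now answer question 2 in two standard markets.

### 4.1 Differentiated Products

**Proposition 3 (Supracompetitive selection).** *Consider a symmetric game whose profit $\pi$, with the own price as first argument, is a $C^2$ function from $[p^*,\bar p]^n$ to $(0,\bar\pi]$ that is nondecreasing in rivals' prices. Write $\boldsymbol p^*=(p^*,\dots,p^*)$. Suppose that, for some $b,d>0$,*
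$$\partial_1\pi(\boldsymbol p^*)=0,\qquad\partial_1^2\pi\ge-d,\qquad\partial_1\partial_j\pi\ge b\quad(j\ne1).$$
*Let $\mathcal A$ consist of $k$ equally spaced prices from $p^*$ to $\bar p$. Then every winner is at least*
$$p^*+\Big(\theta-\frac1{k-1}\Big)(\bar p-p^*),\qquad\text{where }\ \theta=\min\Big\{1,\frac{(n-1)\,b\,\pi(\boldsymbol p^*)}{4d\bar\pi}\Big\}.$$

The hypotheses cover linear demand for substitutes, with $p^*$ the Nash price, on any range where profits are positive. The margin $\theta$ does not depend on $k$. On every sufficiently fine grid, slow learners thus lock in supracompetitive prices with probability close to one, even when $\delta_i=0$.

### 4.2 Homogeneous Products

Let the prices be $0<r_1<\dots<r_k=\bar p$, and put $r_0=0$. Costs are zero. One unit is sold at the lowest posted price if that price is at most $v$, where $v\ge r_1$. Firms that tie share the sale equally. We call a price *live* if it is at most $v$.

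**Theorem 3 (The Bertrand price).**

*(a) Fix $n$, $k$ and $v$. For Lebesgue-almost every grid there is exactly one winner, and Assumption 1 holds.*

*(b) Consider a sequence of markets with $n\to\infty$, in which $v$, $k$ and the grid may depend on $n$. Put*
$$\hat p=\min\Big\{v,\ \frac{\bar p}{n\log n}\Big\}.$$
*Suppose that $r_j-r_{j-1}=(1+o(1))\,\bar p/k$ uniformly in $j$, and that $\bar p/k=o(\hat p)$. Then every winner equals $(1+o(1))\,\hat p$.*

Part (a) lets us apply Theorem 1 although undercut firms earn nothing. The limits are taken in order: Theorem 1 applies to each fixed market, and part (b) describes how its winner varies across markets.

The competitive price $r_1$ is negligible compared with $\hat p$. On the usual grid, where $\bar p=v$, the selected price is asymptotic to $v/(n\log n)$. This is below the best response to uniformly random rivals by a factor $\log n$. If $\bar p\ge v\,n\log n$, the firms obtain asymptotically the whole monopoly profit.

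The logarithm has a simple explanation. A wave of undercutting moves down the grid and leaves behind, at price $p$, a score of about $\bar p/(np)$. The wave stops when the prices it has just passed outweigh the rest of the grid in the softmax. This requires a score of about $\log n$.

## 5. Policy Implications and Extensions

### 5.1 Policy implications

If the exploration path decides the outcome, a high price can be defended as an accident. For slow learners the outcome can be computed from (1) before the algorithms are deployed. It requires neither patience nor punishment, so it is spurious collusion in the sense of Calvano et al. (2023), but it is foreseeable.

Our answer to question 3 is that two design choices matter in these regimes. The ratio $\alpha/\beta$ decides whether the outcome is predictable, and the price grid sets its level. An audit should therefore examine the whole grid, including prices at which no sale occurs.

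### 5.2 Extensions

**Prices that never sell.** The monopoly outcome requires neither many firms nor unit demand. Consider a symmetric game with a fixed number of firms, a fixed finite set $\mathcal A_0$ of prices, and $k-|\mathcal A_0|$ further *idle* prices. A firm at an idle price earns zero, and its rivals earn what they would if it were absent. Let $R_a$ be the profit at $a\in\mathcal A_0$ when all rivals are idle.

**Proposition 4 (Idle prices select the monopoly price).** *Suppose that $\pi(a,\cdot)\le R_a$ for all $a\in\mathcal A_0$, and that $R$ has a unique maximizer $p^M$. Suppose also that $p^M$ earns a positive profit whenever each rival is idle or charges $p^M$. Then $W=\{(p^M,\dots,p^M)\}$ and Assumption 1 holds for all sufficiently large $k$.*

With a homogeneous good and any demand curve, $p^M$ is the monopoly price. With differentiated goods, it is the price of a firm that has no rivals. While the race is being decided, each firm's rivals are nearly always out of the market, so each firm learns as a monopolist would.

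## 6. Conclusion

We have identified where Q-learning with bounded experimentation goes from a zero table at low temperature.

1. Slow learners lock in the winners of a deterministic race, which are generically unique.
2. The winner is undominated, but on fine grids it is supracompetitive. In a large Bertrand market it is asymptotic to $\min\{v,\bar p/(n\log n)\}$.
3. Enough idle prices raise it to the monopoly price.
4. Fast learners follow a random map.

The results have limits. The constants in Theorem 1 depend on the game, and we have not estimated them for the parameters used in simulations. We do not treat ratios $\alpha/\beta$ of order one or time-varying temperatures. In the homogeneous market, Theorem 3(b) covers exactly equal spacing, but the uniqueness needed for lock-in is proved there only for almost every grid and in the setting of Proposition 4.

## Appendix A. Proofs

Norms are maximum norms. Auxiliary symbols are local to each subsection.

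### A.1 Proof of Proposition 1

**Lemma 1.** *Under Assumption 1, $\int_0^\infty du/Z^i<\infty$ for every $i$. There are also $B<\infty$ and $c_0>0$ such that, for all $u\ge 0$, we have $q^i_a(u)\le B$ if $a\notin W^i$, and $\sigma(\boldsymbol p|q(u))\ge c_0$ if $\boldsymbol p\in W$.*

*Proof.* Scores of non-winners are monotone and do not diverge, which gives $B$. Hence $\sigma(W|q(u))\to1$. For large $u$, therefore, $\pi^i(a,\sigma^{-i})\in[\pi_0/2,\bar\pi]$ for all $a\in W^i$. By (2), the integral is finite, and $e^{q^i_a(u)-q^i_b(u)}\le2\bar\pi/\pi_0$ for $a,b\in W^i$ and large $u$. So $\liminf_u\sigma^i_a>0$ for every winner. Continuity and positivity on bounded intervals give $c_0$. ∎

By (2) at $u=0$, the integral $\int_0^\infty\pi^i(a,\sigma^{-i})\,du/Z^i$ equals $1-e^{-q^i_a(\infty)}$. This is at most one, with equality exactly when $a\in W^i$. Dividing by $\int_0^\infty du/Z^i$ proves the proposition. ∎

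### A.2 Proof of Theorem 1

Put $\lambda_t=\alpha_t/\beta$ and $z^i_t(\boldsymbol s,a)=Q^i_t(\boldsymbol s,a)/\beta$, and let $z_t(\boldsymbol s)\in\mathbb R^{nk}$ collect the scores at $\boldsymbol s$. An update moves a score by at most $K\lambda_t$. Let $\mathcal F_t$ be generated by play before time $t$.

Take $B$ and $c_0$ from Lemma 1, and set
$$c=c_0e^{-4n},\qquad C_1=nke^{B+3},\qquad b=\frac{\pi_0}{2k},\qquad y=\frac{\pi_0}{2\beta}.$$
Changing all scores by at most 2 changes each $\sigma^i_a$ by a factor of at most $e^4$. Hence
$$\|z-q(u)\|\le2\ \text{ for some }u\quad\Longrightarrow\quad\sigma(\boldsymbol p|z)\ge c\ \text{ for all }\boldsymbol p\in W.\tag{A1}$$

Fix $H>B+3$ such that $\theta:=2C_1e^{-H}\le1/2$. Choose $\ell\ge2/c$ with $q^i_a(c\ell-2)\ge H+1$ for all winners, and put $L=\ell+2$. We take $\eta\le1$ small enough that $y\ge H$. Let $t_0$ be the first $t$ with $\sum_{r<t}\lambda_r\ge\ell$. Conditions (ii) and (iii) give $\sum_{r<t_0}\lambda_r\le\ell+1$ and $T-t_0\ge1/\eta$.

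**Step 1: every state runs the race on its own clock.** Let $u_t(\boldsymbol s)=\sum_{r<t}\lambda_r\mathbf 1\{\boldsymbol s_r=\boldsymbol s\}$. Up to time $t_0$, all Q-values are at most $\beta K(\ell+1)$. So for $t<t_0$,
$$z_{t+1}(\boldsymbol s)=z_t(\boldsymbol s)+\lambda_t\mathbf 1\{\boldsymbol s_t=\boldsymbol s\}\big[f(z_t(\boldsymbol s))+\xi_t+e_t\big],\qquad\|e_t\|\le\eta K(\ell+1).$$
Here $\xi^i_{t,a}=\mathbf 1\{p^i_t=a\}\pi^i(\boldsymbol p_t)-f^i_a(z_t(\boldsymbol s_t))$ is a martingale difference bounded by $\bar\pi$.

The sequence $q(u_t(\boldsymbol s))$ obeys the same recursion with $\xi_t+e_t$ replaced by an $O(\eta)$ term. If $\Lambda$ is a Lipschitz constant of $f$, the discrete Gronwall inequality gives
$$\max_{t\le t_0}\|z_t(\boldsymbol s)-q(u_t(\boldsymbol s))\|\le e^{\Lambda(\ell+1)}\Big(\max_{t\le t_0}\Big\|\sum_{r<t}\lambda_r\mathbf 1\{\boldsymbol s_r=\boldsymbol s\}\xi_r\Big\|+O(\eta)\Big).$$
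Since $\sum_{r<t_0}\lambda_r^2\le\eta(\ell+1)$, Doob's inequality shows that the left side is at most 1 for every $\boldsymbol s$ with probability $1-O(\eta)$. The implied constants depend only on $\ell$, $K$ and the game.

On this event, (A1) shows that each $\boldsymbol s\in W$ is played with conditional probability at least $c$ in each period before $t_0$. Now
$$u_{t_0}(\boldsymbol s)\ge\sum_{r=2}^{t_0-1}\lambda_r\mathbf 1\{\boldsymbol p_{r-1}=\boldsymbol s\}.$$
The compensator of this sum is then at least $c\ell-1$, and its martingale part has variance at most $\eta(\ell+1)$. By Chebyshev's inequality, the following event $E\in\mathcal F_{t_0}$ has probability $1-O(\eta)$:
$$\|z_{t_0}(\boldsymbol s)-q(u_{t_0}(\boldsymbol s))\|\le1\ \text{ for all }\boldsymbol s,\qquad u_{t_0}(\boldsymbol s)\ge c\ell-2\ \text{ for all }\boldsymbol s\in W.$$
On $E$, at every state in $W$, winners have score at least $H$ and other prices have score at most $B+1$. From now on we condition on a history in $E$.

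**Step 2: exits from $W$ are rare.** Call a period $t\geq t_0$ *regular* if $\boldsymbol s_t\in W$ and $\boldsymbol p_t\in W$. Let $I_t$ be the sum of $\lambda_r$ over irregular $r\in[t_0,t)$. Let $\zeta$ be the first $t\in[t_0,T]$ with $KI_t>1$, and $\zeta=\infty$ if there is none. Then $\{t<\zeta\}\in\mathcal F_t$.

An entry $(\boldsymbol s,a)$ with $\boldsymbol s\notin W$ or $a\notin W^i$ changes only in irregular periods. For $t\le T$ with $t<\zeta$, it has therefore moved by at most 1 since $t_0$. This has two consequences:

- Non-winners have score at most $B+2$.
- If $t<T$ and $\boldsymbol s_t\notin W$, then $\mathbb P(\boldsymbol p_t\in W|\mathcal F_t)\ge c$, by (A1).

In a regular period the target is at least $\pi_0$. The updated entry $Q$ becomes at least $(1-\alpha_t)Q+\alpha_t\pi_0\ge\min\{Q+\alpha_t\pi_0/2,\ \pi_0/2\}$. Let $\omega^i_t(\boldsymbol s,a)$ be the sum of $\lambda_r$ over regular $r\in[t_0,t)$ with $\boldsymbol s_r=\boldsymbol s$ and $p^i_r=a$. Induction on $t\le T$ gives
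$$z^i_t(\boldsymbol s,a)\ge\min\Big\{H+\frac{\pi_0}2\omega^i_t(\boldsymbol s,a),\ y\Big\}-KI_t\qquad(\boldsymbol s\in W,\ a\in W^i).\tag{A2}$$

The total $\omega_t(\boldsymbol s)=\sum_{a\in W^i}\omega^i_t(\boldsymbol s,a)$ does not depend on $i$, and some winner of each firm accounts for at least $1/k$ of it. So for $t<T$, on $\{t<\zeta,\ \boldsymbol s_t\in W\}$,
$$\mathbb P(\boldsymbol p_t\notin W|\mathcal F_t)\le C_1\big(e^{-H-b\,\omega_t(\boldsymbol s_t)}+e^{-y}\big)\le\theta.\tag{A3}$$

Define
$$d_t=\mathbb P(t<\zeta,\ \boldsymbol s_t\in W,\ \boldsymbol p_t\notin W),\qquad o_t=\mathbb P(t<\zeta,\ \boldsymbol s_t\notin W),$$
and let $X=\sum_{t=t_0}^{T-1}\lambda_td_t$ and $Y=\sum_{t=t_0}^{T-1}\lambda_to_t$. On the event in (A3), period $t$ is regular with conditional probability at least $1/2$. Also, since $\lambda_t\le1$, on every path
$$\sum_{t=t_0}^{T-1}\lambda_t\mathbf 1\{t\text{ regular}\}\,e^{-b\,\omega_t(\boldsymbol s_t)}\le Me^b\int_0^\infty e^{-bw}dw=\frac{Me^b}{b}.$$
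Combining these facts with (A3) and condition (iii),
$$X\le\theta\,\frac{Me^b}{b}+\frac{C_1}{\beta}\,e^{-\pi_0/(4\beta)}.\tag{A4}$$

**Step 3: excursions are short.** By the second consequence above, $o_{t+1}\le(1-c)o_t+d_t$ for $t_0\le t<T$. Since $\lambda_t$ is nonincreasing, $Y\le\eta+(1-c)Y+X$. Since $d_t\le\theta$, we can also iterate the recursion. This gives
$$Y\le\frac{\eta+X}{c},\qquad o_T\le(1-c)^{1/\eta}+\frac\theta c.$$
By Markov's inequality, $\mathbb P(\zeta\le T)\le K\,\mathbb E I_{\min\{\zeta,T\}}=K(X+Y)$.

The constants $c$, $C_1$ and $b$ do not depend on $H$. By (A4), we can first choose $H$ large, which fixes $L$, and then $\eta$ small, so that the event $E\cap\{\zeta=\infty,\ \boldsymbol s_T\in W\}$ has unconditional probability at least $1-\varepsilon$.

**Step 4: after the deadline.** On this event, at time $T$ and at every state in $W$, winners have score at least $H-1$ by (A2). All other prices have score at most $B+2<H-1$. Greedy firms therefore choose winners, so the next state is in $W$. Each target is at least $\pi_0\ge\beta(H-1)$, so the update preserves both bounds. By induction, $\boldsymbol p_t\in W$ for all $t\ge T$. ∎

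### A.3 Proof of Theorem 2

We first vary the starting point of the race, and then convert starting points into profits.

**Step 1: tied winners keep positive probability.** Fix a positive game and start (1) at any $z\in\mathbb R^{nk}$. Each firm has a winner, and (2) still holds. Put $J(u)=\int_u^\infty du'/Z^i$. For a winner $a$ and any price $a'$, (2) gives
$$e^{-q^i_a(u)}\le\bar\pi J(u),\qquad e^{-q^i_{a'}(u)}\ge\underline\pi J(u).$$
Hence every winner satisfies $\sigma^i_a\ge\rho:=\underline\pi/(k\bar\pi)$ at all times.

**Step 2: ties occur from a null set of starting points.** Since $\pi^i(a,\sigma^{-i})$ does not depend on $z^i$,
$$\operatorname{div}f=\sum_{i,a}\sigma^i_a(1-\sigma^i_a)\,\pi^i(a,\sigma^{-i}).$$
If some firm has two winners, then $\operatorname{div}f\ge\rho^2\underline\pi$ along the whole trajectory.

Let $D$ be the Borel set of such starting points in $[-j,j]^{nk}$. By Liouville's formula, its image at time $u$ has volume at least $e^{\rho^2\underline\pi u}\operatorname{vol}(D)$. That image lies in $[-j,j+\bar\pi u]^{nk}$, whose volume is polynomial in $u$. So $\operatorname{vol}(D)=0$ for every $j$.

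**Step 3: from starting points to games.** Define $\pi^i_z(\boldsymbol p)=\pi^i(\boldsymbol p)\exp(\sum_lz^l_{p^l})$. Indicating the game by a subscript on $f$, we have
$$f_\pi(z+w)=f_{\pi_z}(w)\prod_l\frac{Z^l(w)}{Z^l(z+w)}.$$
For fixed $z$, the scalar factor lies between two positive constants. The race of $\pi$ from $z$ and the race of $\pi_z$ from $0$ therefore agree up to a shift and a time change, and have the same winners.

By Step 2, for every $\pi$, the game $\pi_z$ has no tie for almost every $z$. The set of games with a tie is Borel, so Fubini's theorem gives one $z$ such that $\pi_z$ has no tie for almost every $\pi$. The map $\pi\mapsto\pi_z$ is a linear bijection of the positive orthant. This proves (a).

**Step 4: symmetric duopolies.** The symmetric race has the field $g_a=\sigma_a\sum_{a'}\pi(a,a')\sigma_{a'}$ on $\mathbb R^k$, with
$$\operatorname{div}g=\sum_a\big[g_a-2\sigma_ag_a+\sigma_a^2\pi(a,a)\big].$$
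Suppose that $a_1\ne a_2$ are winners, and put $h=-\log(\sigma_{a_1}\sigma_{a_2})$. By Step 1, $0\le h\le-2\log\rho$. Along the trajectory, $h'=2\sum_a\sigma_ag_a-g_{a_1}-g_{a_2}$. Hence
$$\operatorname{div}g+h'=\sum_{a\ne a_1,a_2}g_a+\sum_a\sigma_a^2\pi(a,a)\ge\rho^2\underline\pi.$$
So $\int_0^u\operatorname{div}g\ge\rho^2\underline\pi u+2\log\rho$, and the volume argument of Step 2 applies in $\mathbb R^k$. Step 3 with $z^1=z^2$ preserves symmetry, which proves (b). ∎

### A.4 Proof of Proposition 2

At the first visit to a state $\boldsymbol s$, all its entries are zero, so the profile played is uniform. We couple it with $F(\boldsymbol s)$. Call a later visit a *departure* if some firm does not play its coordinate of $F(\boldsymbol s)$.

Suppose that no departure has occurred and that $\boldsymbol s$ has been visited $r\ge1$ times. Each firm's used entry at $\boldsymbol s$ is then at least $\underline\pi(1-(1-\alpha)^r)\ge\underline\pi\min\{r\alpha,1\}/2$, and its other entries at $\boldsymbol s$ are zero. A first departure is thus impossible from time $T$ on. At such a visit before $T$, it has probability at most
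$$nk\big(e^{-r\alpha\underline\pi/(2\beta)}+e^{-\underline\pi/(2\beta)}\big).$$
Sum the first term over all pairs $(\boldsymbol s,r)$ and the second over all $t<T$. ∎

### A.5 Proof of Proposition 3

In (3), $x_a\ge1-\bar\pi\tau$ for every $a$, and $x_{p^*}\le1-\pi(\boldsymbol p^*)\tau$. Hence $1/\bar\pi\le\tau^*\le1/\pi(\boldsymbol p^*)$. For $\tau<1/\bar\pi$ we have $\sigma_a\ge1/Z\ge(1-\bar\pi\tau)/k$. Therefore
$$\int_0^{\tau^*}\sum_a\sigma_a(a-p^*)\,d\tau\ge\frac{\bar p-p^*}{4\bar\pi}.$$
By Proposition 1, the winners maximize $U(p)=\int_0^{\tau^*}\pi(p,\sigma)\,d\tau$ over the grid. The hypotheses give $\partial_1\pi(\boldsymbol p)\ge b\sum_{j\ne1}(p^j-p^*)-d(p^1-p^*)$. So
$$U'(p)\ge\frac{(n-1)b(\bar p-p^*)}{4\bar\pi}-\frac{d\,(p-p^*)}{\pi(\boldsymbol p^*)}.$$
Thus $U$ is strictly increasing on $[p^*,\,p^*+\theta(\bar p-p^*)]$. Every winner is at least the largest grid point in this interval. ∎

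### A.6 Proof of Theorem 3

Index prices by $j$. Put $w_j=1/x_j$, $S_j=\sum_{l\ge j}w_l$ and $G_j=S_j/Z$. Let $h_j$ be the probability that a firm at $r_j$ is the lowest seller, with ties broken uniformly, against $n-1$ independent draws from $\sigma$. By symmetry among $n$ independent draws,
$$n\sigma_jh_j=G_j^n-G_{j+1}^n,\qquad G_{j+1}^{n-1}\le h_j\le G_j^{n-1}.\tag{A5}$$
In (3), $dx_j/d\tau=-r_jh_j$ for live $j$, and $x_j\equiv1$ otherwise. In particular, winners are live.

#### Proof of part (a)

Use the clock $d\vartheta=du/Z^n$, which runs up to some $\vartheta^*$. By (A5), for live $j$,
$$\frac{dx_j}{d\vartheta}=-r_j\,\psi(1/x_j,S_{j+1}),\qquad\psi(w,S)=\frac1n\sum_{l=0}^{n-1}(w+S)^lS^{n-1-l}.\tag{A6}$$
The function $\psi$ increases in $w$ and is at least $1/n$ for $w\ge1$. Hence $\vartheta^*\le n/r_1$. So $Z\to\infty$, and a winner exists.

The equations with indices above $j$ form a closed system that does not involve $r_1,\dots,r_j$. Let $\vartheta_j$ be its maximal existence time. If $j$ and a higher index both win, then $\vartheta^*=\vartheta_j$. The solution $x_j$ of (A6) is then positive on $[0,\vartheta_j)$ and tends to zero at $\vartheta_j$.

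Given the higher prices, this happens for at most one value of $r_j$. Indeed, suppose it happens for $r<\tilde r$, with solutions $x$ and $\tilde x$. Scalar comparison gives $\tilde x\le x$. Monotonicity of $\psi$ then gives $1-\tilde x\ge(\tilde r/r)(1-x)\to\tilde r/r>1$, which is impossible.

By Fubini's theorem, almost every grid has a single winner $r_j$. For such a grid, $\pi_0=r_j/n>0$. ∎

#### Two estimates

Rescaling all prices and $v$ only changes the clock, so we assume $\bar p=k$. Then all gaps are $1+o(1)$, and $r_j=(1+o(1))j$ uniformly. We take $n$ large enough that all gaps lie in $[1/2,2]$. Primes denote $d/d\tau$, and all times are below $\tau^*$.

**Lemma 2 (Scores cannot be too high).** *If $\Delta$ is the largest gap, then $\max_jq_j(\tau)\le\Delta\,\tau Z(\tau)/(n-1)$.*

*Proof.* For $y\in[0,1]$ put
$$g(y)=\frac1n\sum_{l=0}^{n-1}(1-y)^l,\qquad\varphi_+(y)=\frac1{g(y)},\qquad\varphi_-(y)=\frac{(1-y)^{n-1}}{g(y)}.$$
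Then $\varphi_+$ is increasing, and $\varphi_-$ is nonnegative and decreasing. Moreover,
$$\varphi_+(y)-\varphi_-(y)=\frac{y}{g(y)}\sum_{l=0}^{n-2}(1-y)^l\ge(n-1)y,$$
because the first $n-1$ terms of a nonincreasing sequence have at least the mean of the first $n$.

With $y_j=\sigma_j/G_j$, (A5) gives $G_j^{n-1}=h_j\varphi_+(y_j)$ and $G_{j+1}^{n-1}=h_j\varphi_-(y_j)$.

Fix $\tau>0$ and let $\bar Z=Z(\tau)$. Let $j$ minimize $x_j(\tau)$; this index is live. Up to time $\tau$ we have $y_l\ge\sigma_l\ge1/(x_l\bar Z)$ for every $l$. Put $\Gamma=\int_0^\tau G_j^{n-1}\le\tau$. Changing variables to $x_j$ and to $x_{j-1}$, respectively, and using $x_j(\tau)\le x_{j-1}(\tau)$, we get
$$r_j\Gamma\ge\int_{x_j(\tau)}^1\varphi_+\Big(\frac1{x\bar Z}\Big)dx,\qquad r_{j-1}\Gamma\le\int_{x_j(\tau)}^1\varphi_-\Big(\frac1{x\bar Z}\Big)dx.$$
The second inequality is trivial if $j=1$. Subtracting gives $\Delta\tau\ge(n-1)q_j(\tau)/\bar Z$. ∎

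**Lemma 3 (Scores must accumulate).** *For a live index $b$, let $J_b=\sum_{j\le b}q_j/r_j$ and $V_b=\sum_{j\le b}w_j$. Then*
$$J_b(\tau)\ge\frac kn\Big(\tau-\frac1{r_b}\Big),\qquad J_b'\ge\frac{V_b}n.\tag{A7}$$
*If $0<\rho\le r_b$ and $\rho\tau\le\theta<1$, then*
$$V_b(\tau)\ge\rho D\exp\Big(\frac{J_b(\tau)-C}{D}\Big),\qquad\text{where }\ D=\sum_{j\le b,\ r_j\ge\rho}\frac1{r_j},\quad C=\frac2{1-\theta}.\tag{A8}$$

*Proof.* Since $q_j'=r_jh_jw_j$, (A5) gives $J_b'=Z(1-G_{b+1}^n)/n\ge Z(1-G_{b+1})/n=V_b/n$. Also $Z\ge k$ and $\int_0^\tau G^n_{b+1}\le\int_0^\tau h_b\le1/r_b$. This proves (A7).

There are at most $2\rho$ indices with $r_j<\rho$. Each has $q_j\le-\log(1-r_j\tau)\le r_j\tau/(1-\theta)$, so together they contribute at most $C$ to $J_b$. For the remaining indices use $w_j\ge\rho e^{q_j}/r_j$, and apply Jensen's inequality with weights $1/(Dr_j)$. This proves (A8). ∎

If $\rho\to\infty$ and $r_b/\rho$ stays bounded, then $D=\log(r_b/\rho)+o(1)$.

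#### Proof of part (b)

Put $\kappa=k/(n\log n)$, so that $\hat p=\min\{v,\kappa\}\to\infty$. Fix $\epsilon\in(0,1/10)$ and let $n$ be large. Implied constants in $n$ may depend on $\epsilon$.

**Step 1: the race ends early enough.** Let $b$ be the largest index with $r_b\le(1-3\epsilon)\hat p$. Put
$$\tau_1=\frac{1+\epsilon}{r_b},\qquad\tau_2=\frac{1+\epsilon+\epsilon^2}{r_b},\qquad\rho=\frac{r_b}{1+\epsilon+2\epsilon^2}.$$
Suppose that $\tau^*>\tau_2$. Apply Lemma 3 with $\theta=\rho\tau_2<1$, which does not depend on $n$. Here $\epsilon/2\le D\le\epsilon(1+2\epsilon)$. By (A7) and (A8), the positive function $\Phi=\exp(-(J_b-C)/D)$ satisfies $\Phi'\le-\rho/n$ on $[\tau_1,\tau_2]$. Hence $\Phi(\tau_1)\ge\epsilon^2/(2n)$.

On the other hand, (A7) gives
$$\frac{J_b(\tau_1)}D\ge\frac{\epsilon k}{nr_bD}\ge\frac{\log n}{(1-3\epsilon)(1+2\epsilon)}\ge(1+\epsilon)\log n.$$
So $\Phi(\tau_1)=O(n^{-1-\epsilon})$, a contradiction. Therefore $\tau^*\le\tau_2$. A winner $j$ satisfies $1=r_j\int_0^{\tau^*}h_j\le r_j\tau^*$, and hence
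$$r_j\ge\frac{1-3\epsilon-o(1)}{1+\epsilon+\epsilon^2}\,\hat p.\tag{A9}$$

It remains to show that every winner is at most $\hat p/(1-2\epsilon)$. This is immediate if $v<\kappa/(1-2\epsilon)$, since winners are live. So assume $v\ge\kappa/(1-2\epsilon)$. Then $\hat p=\kappa$ and $\tau^*\le2/\kappa$.

**Step 2: the race is undecided at $\tau_3=(1-\epsilon)/\kappa$.** Consider times $\tau\le\tau_3$ at which $Z\le(1+\epsilon)k$. Lemma 2 gives
$$\max_jq_j\le(1-\epsilon^2+o(1))\log n\le(1-\epsilon^2/2)\log n.$$
Since $G_j\le1-(j-1)/Z$, (A5) and summation by parts give
$$\sum_jq_j'\le\frac Zn\sum_j(r_j-r_{j-1})G_j^n\le\frac{2Z}n\Big(1+\frac Zn\Big).$$
As $k/n\to\infty$, it follows that $\sum_jq_j=O((k/n)\log n)$. Hence
$$Z-k\le e^{\max_jq_j}\sum_jq_j=O\big(kn^{-\epsilon^2/2}\log n\big)=o(k).$$
By continuity, $Z$ cannot reach $(1+\epsilon)k$ by time $\tau_3$. Since $Z\to\infty$ at $\tau^*$, we conclude that
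$$\tau^*>\tau_3,\qquad Z(\tau_3)\le(1+\epsilon)k,\qquad x_j(\tau_3)\ge1/n\ \text{ for all }j.\tag{A10}$$

**Step 3: high prices stop moving.** Let $d$ be the largest index with $r_d\le\kappa/(1-2\epsilon)$. This index is live, and (A7) gives $J_d(\tau_3)\ge(\epsilon-o(1))\log n$. Apply (A8) with $\rho=\kappa/2$ and $\theta=1/2$. Now $D\to\log(2/(1-2\epsilon))\in(0,1)$, so
$$V_d(\tau_3)\ge(k/n)\,n^{\epsilon/2}.$$
This bound persists, because $V_d$ is nondecreasing. For $\tau\ge\tau_3$, as long as $S_{d+1}\le2k$, every $j>d$ therefore has
$$h_j\le G_{d+1}^{n-1}\le\Big(1+\frac{V_d}{2k}\Big)^{-(n-1)}\le\exp(-n^{\epsilon/2}/4).$$
Since $r_j\le k$ and $\tau^*\le2/\kappa$, the coordinate $x_j$ falls during this time by at most $2n\log n\cdot\exp(-n^{\epsilon/2}/4)=o(1/n)$.

By (A10), each $w_j$ with $j>d$ thus grows by a factor $1+o(1)$, uniformly in $j$. So $S_{d+1}$ never reaches $2k$, and no index above $d$ wins. Every winner is at most $\kappa/(1-2\epsilon)$. Together with (A9), letting $\epsilon\to0$ completes the proof. ∎

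### A.7 Proof of Proposition 4

Write $R^M=R_{p^M}$. Choose $\bar\tau>1/R^M$ such that $\bar\tau R_a<1$ for all other $a\in\mathcal A_0$. For $\tau<\min\{\bar\tau,\tau^*\}$, these other prices have $x_a\ge1-\bar\tau R_a>0$. Since $Z\ge k$, their total probability is $O(1/k)$.

Let $c>0$ be the least profit of $p^M$ against rivals that are idle or charge $p^M$. For large $k$, the coordinate $x_{p^M}$ falls at rate at least $c/2$ throughout this interval. While $x_{p^M}\ge k^{-1/2}$, we also have $\sigma_{p^M}\le k^{-1/2}$, so it falls at rate at least $(1-O(k^{-1/2}))R^M$.

Since $x_{p^M}$ stays positive before $\tau^*$, we get $\min\{\bar\tau,\tau^*\}\le1/R^M+O(k^{-1/2})$. Hence $\tau^*<\bar\tau$ for large $k$, and a winner exists. All coordinates other than $x_{p^M}$ are bounded away from zero, so the only winner is $p^M$. Finally, $\pi_0\ge c$. ∎
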